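# An Exact Local Dominance Rule for the Vehicle Routing Problem with Time Windows and Temporal Synchronized Pickup and Delivery

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the non-elementary pricing problem for pickup and delivery with time windows and both minimum and maximum ride times. Travel times satisfy the triangle inequality, and zero travel times and demands are allowed. The dominance rule of Gschwind (2014) for this problem is only a sufficient condition, and its resources are recomputed from the path. We give a rule that compares $(k+1)^2$ time resources for $k$ open requests. It is the strongest pairwise rule that certifies dominance by reusing completions and is unaffected by adding requests to the instance. In the worst case, no valid rule with fewer comparisons is as strong. The resources can be computed in $O(k!\,k^3)$ time per label, and deciding the rule is strongly coNP-complete when $k$ is unbounded. A relaxed rule needs only $O(k^2)$ time per extension and no access to the path. It detects every dominance found by Gschwind's rule. On a family of instances with capacity three, it reduces the number of extended labels from exponential to linear.

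*Key words:* pickup and delivery, temporal synchronization, ride-time constraints, labeling algorithm, dominance, difference constraints

## 1. Introduction

In one-to-one pickup-and-delivery problems, each request has an origin and a destination, and one vehicle must visit them in this order. The *Pickup-and-Delivery Problem with Time Windows* (PDPTW) adds capacities and time windows. The *Dial-a-Ride Problem* (DARP) also bounds the ride time of each request from above. Gschwind (2014, 2015) introduced the variant in which ride times are bounded from both sides. We use his original name, the *Vehicle Routing Problem with Time Windows and Temporal Synchronized Pickup and Delivery* (VRPTWTSPD). His motivating applications include repeated visits by nurses, guards, and technicians.

Column generation for these problems relies on labeling algorithms, which discard partial paths by dominance. For the PDPTW, one time resource suffices (Dumas *et al.*, 1991; Ropke and Cordeau, 2009). For the DARP, Gschwind and Irnich (2015) add two comparisons per open request. With two-sided ride times, the open requests interact: picking up one of them late can prevent picking up another early. Gschwind (2014, Propositions 4 and 5) handles this by assuming, for each request of the dominating label, that all others are scheduled in the least favorable way. His rule may fail even between two copies of the same label. He also reports that he found no simple update formulas for its resources.

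This paper makes three contributions. First, we characterize when one label can reuse every completion of another, whatever further requests the instance contains. The resulting rule is the strongest *valid local* rule, in the sense defined in Section 3 (Proposition 4). Second, we give a relaxation with quadratic-time resource extension functions (REFs). It subsumes Gschwind's rules and can save exponentially many labels (Propositions 2, 3, and 7). Finally, we show that the $(k+1)^2$ time comparisons cannot be reduced even by one in the worst case, and that the strongest rule cannot be evaluated in polynomial time unless $\mathcal P=\mathcal{NP}$ (Propositions 5 and 6).

To our knowledge, Gschwind's rules are the strongest previously published for this subproblem. Gschwind (2019) treats feasibility tests for a given route. Work on more general temporal dependencies avoids this dominance question through nested branch-and-price (Tilk *et al.*, 2019) or route fragments (van Montfort *et al.*, 2026).

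Several of our tools come from other fields. Matrices of pairwise time differences are standard in verification (Dill, 1990) and temporal reasoning (Dechter *et al.*, 1991). Our matrices of future delivery times are analogous to the firing domains of time Petri nets (Berthomieu and Diaz, 1991), for which quadratic updates are known (Vicario, 2001). Proposition 3 adapts that technique. The search for the strongest test that is sound for a whole class of instances parallels Herbreteau *et al.* (2016). Our lower bound combines a routing construction with arguments on the Boolean dimension of products of chains, namely the Ramsey approach of Barrera-Cruz *et al.* (2020) and the counting argument of Briański *et al.* (2023).

Section 2 fixes the model. Section 3 presents the dominance rules and labeling algorithms, and Section 4 analyzes their worst-case behavior. Conclusions follow in Section 5.

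## 2. Problem definition and column-generation formulation

### 2.1. Definition of the VRPTWTSPD

There are $n$ requests, an origin depot $0$, and a destination depot $e$. Request $i$ has a pickup node $i^+$, a delivery node $i^-$, a demand $d_i\ge0$, and a ride-time interval $[\underline L_i,\overline L_i]$. Every node $v$ has a bounded time window $[a_v,b_v]$. Vehicles have capacity $C$.

The graph is complete. Travel times $t_{uv}$ and costs $c_{uv}$ are non-negative and satisfy the triangle inequality, with $t_{vv}=c_{vv}=0$. Service durations are included in the travel and ride times. After tightening the windows, we may assume $b_v+t_{ve}\le b_e$ for all $v$.

A partial path $\mathcal P=(h_1=0,\dots,h_q)$ is *feasible* if it respects precedence and capacity and has a schedule $\tau=(\tau_1,\dots,\tau_q)$ with

$$\tau_r+t_{h_rh_{r+1}}\le\tau_{r+1}\qquad (r<q), \tag{1}$$

$$a_{h_r}\le\tau_r\le b_{h_r}\qquad (r\le q), \tag{2}$$

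$$\underline L_i\le\tau_s-\tau_r\le\overline L_i\qquad\text{if }h_r=i^+\text{ and }h_s\text{ is the next visit to }i^-. \tag{3}$$

Let $\mathscr T_{\mathcal P}$ be the set of these schedules, and let $\mathscr T_{\mathcal P}(\theta)$ be the subset with $\tau_q\le\theta$. A request is *open* if it is on board at the end of $\mathcal P$. For an open request $i$, we write $\tau[i]$ for the time of its last pickup. A *route* is a feasible path that ends at $e$ with no open request. The VRPTWTSPD asks for a prescribed number of routes of minimum total cost that serve each request exactly once.

### 2.2. Column-generation formulation

The set-partitioning master program has one variable per route. Given dual prices $\pi_i$, an arc $(u,v)$ has reduced cost $\tilde c_{uv}=c_{uv}-\pi_i$ if $u=i^+$, and $\tilde c_{uv}=c_{uv}$ otherwise. The subproblem $SP^{max}_{min}$ asks for a route of minimum reduced cost.

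Like Gschwind (2014), we treat its non-elementary version, in which a request may be picked up again after delivery. The reduced costs satisfy the *delivery triangle inequality* (DTI) of Ropke and Cordeau (2009): skipping a delivery node never increases them.

## 3. Column-generation subproblem

A label $\ell$ represents a feasible partial path $\mathcal P_\ell$ with last node $\eta_\ell$, reduced cost $\tilde c_\ell$, and set of open requests $O_\ell$. We write $k=|O_\ell|$; when two labels are compared, $k$ refers to the dominating one. A *feasible completion* of $\ell$ is a sequence $Q$ such that $(\mathcal P_\ell,Q)$ is a route. All rules below apply at nodes other than $e$ and require

$$\eta_{\ell_1}=\eta_{\ell_2},\qquad \tilde c_{\ell_1}\le\tilde c_{\ell_2},\qquad O_{\ell_1}\subseteq O_{\ell_2}. \tag{4}$$

For a feasible completion $Q$ of $\ell_2$, let $Q'$ be obtained by deleting the first visit to $i^-$ for each $i\in O_{\ell_2}\setminus O_{\ell_1}$. We use three notions.

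- Label $\ell_1$ **covers** $\ell_2$ if (4) holds and $Q'$ is a feasible completion of $\ell_1$ for every such $Q$. The two routes may use different schedules. By the DTI, $\ell_2$ can then be discarded in favor of $\ell_1$.
- A rule is **valid** if it declares that $\ell_1$ dominates $\ell_2$ only when $\ell_1$ covers $\ell_2$. This is the property established in the dominance proofs of Dumas *et al.* (1991) and Gschwind (2014).
- An *enlargement* of an instance adds requests, preserves all existing data and dual prices, and satisfies the assumptions of Section 2. A rule is **local** if no enlargement changes its verdict on two labels. Every rule that reads only the data of the depots and of the requests on the two paths is local.

All proofs are collected in Appendix A.

### 3.1. *Dom\** – separate bounds for each open request

We first recall Gschwind's rule. Let $t_\ell$ and $\tilde b_\ell$ be the earliest and latest feasible service times at $\eta_\ell$. For $i\in O_\ell$ and $\theta\ge t_\ell$, define:

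- $\underline\tau_i$, the minimum of $\tau[i]$ over $\mathscr T_{\mathcal P_\ell}$;
- $\overline\tau_i(\theta)$, its maximum over $\mathscr T_{\mathcal P_\ell}(\theta)$;
- $\alpha_i(\theta)$, its minimum over $\mathscr T_{\mathcal P_\ell}(\theta)$ subject to $\tau[j]=\overline\tau_j(\theta)$ for all other open $j$;
- $\beta_i(\theta)$, its maximum over $\mathscr T_{\mathcal P_\ell}(\theta)$ subject to $\tau[j]=\underline\tau_j$ for all other open $j$.

The earliest and latest delivery times are

$$ed^i_\ell=\max\{a_{i^-},\ t_\ell+t_{\eta_\ell i^-},\ \underline\tau_i+\underline L_i\},\qquad ld^i_\ell(\theta)=\min\{b_{i^-},\ \overline\tau_i(\theta)+\overline L_i\}.$$

Their pessimistic versions $\overline{ed}^i_\ell(\theta)$ and $\underline{ld}^i_\ell(\theta)$ use $\alpha_i(\theta)$ and $\beta_i(\theta)$ in place of $\underline\tau_i$ and $\overline\tau_i(\theta)$, respectively.

**Proposition 1** (*Dom\**; Gschwind, 2014, Proposition 4). *Label $\ell_1$ covers $\ell_2$ if (4) holds, $t_{\ell_1}\le t_{\ell_2}$, and*

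$$\overline{ed}^i_{\ell_1}(\theta)\le ed^i_{\ell_2},\qquad \underline{ld}^i_{\ell_1}(\theta)\ge ld^i_{\ell_2}(\theta)\qquad\forall i\in O_{\ell_1},\ \theta\in[t_{\ell_2},\tilde b_{\ell_2}]. \tag{5}$$

His implemented rule (2014, Proposition 5) is a sufficient condition for (5) that uses $O(k)$ comparisons.

### 3.2. *Dom-M* – joint delivery times of the open requests

We describe a label by the combinations of delivery times that its path permits. Let $V_\ell=\{o,*\}\cup O_\ell$. In a vector $z\in\mathbb R^{V_\ell}$, the coordinate $z_o=0$ is the time origin, $z_*$ is a time by which the current node has been served, and $z_i$ is the delivery time of request $i$.

Let $Y_\ell$ be the set of such vectors that satisfy

$$z_*\le b_{\eta_\ell},\qquad z_*+t_{\eta_\ell i^-}\le z_i\quad\forall i\in O_\ell \tag{6}$$

and have a *witness* $\tau\in\mathscr T_{\mathcal P_\ell}$ with

$$\tau_q\le z_*,\qquad a_{i^-}\le z_i\le b_{i^-},\quad \underline L_i\le z_i-\tau[i]\le\overline L_i\quad\forall i\in O_\ell. \tag{7}$$

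The time resources of $\ell$ are the entries of the matrix

$$m^\ell_{uv}=\max\{z_v-z_u:z\in Y_\ell\},\qquad u,v\in V_\ell, \tag{8}$$

where $\max\varnothing=-\infty$. Only the $(k+1)^2$ entries indexed by

$$E_\ell=\{(u,v)\in V_\ell\times V_\ell:u\ne v,\ v\ne *\}$$

are compared. Table 1 lists their meanings.

| resource | meaning | number | compared |
|---|---|---|---|
| $-m_{*o}$ | earliest time at the current node | $1$ | • |
| $-m_{io},\ m_{oi}$ | earliest and latest delivery of $i$ | $2k$ | • |
| $m_{*i}$ | longest time from the current node to the delivery of $i$ | $k$ | • |
| $m_{ij}$ | largest lag from the delivery of $i$ to that of $j$ | $k(k-1)$ | • |
| $m_{u*}$ | auxiliary entries | $k+1$ | |

*Table 1: Time resources of a label with $k$ open requests.*

The example in Table 2 of Gschwind (2014) shows the role of the entries $m_{ij}$. All travel times are 10 and all ride-time intervals are $[40,50]$. The pickup windows of requests 1, 2, and 3 are $[0,30]$, $[20,50]$, and $[50,50]$, and the delivery windows are not binding. In our Table 2, the first path is better for requests 1 and 2 taken separately. The last column shows that it nevertheless cannot deliver request 2 strictly before request 1.

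| path | range of $z_1$ | range of $z_2$ | $m_{21}=\max(z_1-z_2)$ |
|---|---|---|---|
| $(0,1^+,2^+,3^+)$ | $[60,80]$ | $[60,90]$ | $0$ |
| $(0,2^+,1^+,3^+)$ | $[70,80]$ | $[60,70]$ | $20$ |

*Table 2: A pairwise resource records the interaction of two requests.*

**Dominance rule.** The compared entries, together with (6), describe $Y_\ell$ completely.

**Lemma 1.** *A vector $z\in\mathbb R^{V_\ell}$ with $z_o=0$ that satisfies (6) belongs to $Y_\ell$ if and only if $z_v-z_u\le m^\ell_{uv}$ for all $(u,v)\in E_\ell$.*

**Proposition 2** (*Dom-M*). *Label $\ell_1$ covers $\ell_2$ if (4) holds and*

$$m^{\ell_1}_{uv}\ge m^{\ell_2}_{uv}\qquad\forall(u,v)\in E_{\ell_1}. \tag{9}$$

*Moreover, the conditions of Proposition 1 imply (9).*

**Labeling algorithm.** The basic operation inserts a new variable $w$ into a matrix $m$, subject to constraints $w-z_u\le\gamma_u$ and $z_u-w\le\delta_u$. Absent constraints have bound $+\infty$. Compute

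$$m'_{uw}=\min_v\{m_{uv}+\gamma_v\},\quad m'_{wv}=\min_u\{\delta_u+m_{uv}\},\quad m'_{uv}=\min\{m_{uv},\ m'_{uw}+m'_{wv}\}, \tag{10}$$

where $u,v$ range over the old indices, and set $m'_{ww}=0$. The insertion *fails* if $m'_{uw}+m'_{wu}<0$ for some $u$.

The initial label has $m_{o*}=b_0$ and $m_{*o}=-a_0$. To extend $\ell$ to a node $x$, first check pairing, precedence, and capacity, and update the cost, load, and open set as for the PDPTW. The matrix of the new label $\ell'$ is then obtained in four steps.

1. Insert $w$ with $a_x\le w\le b_x$ and $w\ge z_*+t_{\eta_\ell x}$. If $x=j^-$, also require $w=z_j$.
2. If $x=j^+$, insert $z_j$ with $a_{j^-}\le z_j\le b_{j^-}$ and $\underline L_j\le z_j-w\le\overline L_j$.
3. Insert $z'_*$ with $w\le z'_*\le b_x$ and $z'_*+t_{xi^-}\le z_i$ for all $i\in O_{\ell'}$.
4. Delete the rows and columns of $w$, of the old $z_*$, and of $z_j$ if $x=j^-$. Rename $z'_*$ as $z_*$.

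**Proposition 3** (REFs). *Let $Y_\ell\ne\varnothing$. An insertion fails if and only if $Y_{\ell'}=\varnothing$, in which case the extended path has no feasible completion. Otherwise, Steps 1–4 return $m^{\ell'}$. They use $O((k+1)^2)$ arithmetic operations and do not access $\mathcal P_\ell$.*

The algorithm extends undominated labels in non-decreasing order of $-m_{*o}$. Of several labels that dominate each other, it keeps one.

### 3.3. *Dom-X* – the exact local rule

The set $Y_\ell$ ignores travel between the pending deliveries. Dumas *et al.* (1991) use such travel to detect labels without a completion, and we use it for dominance as well. Let $X_\ell$ be the set of $z\in Y_\ell$ for which some ordering $i_1,\dots,i_k$ of $O_\ell$ satisfies

$$z_{i_r}+t_{i_r^-\,i_{r+1}^-}\le z_{i_{r+1}}\qquad(r=1,\dots,k-1). \tag{11}$$

Define $\widehat m^\ell_{uv}=\max\{z_v-z_u:z\in X_\ell\}$.

**Dominance rule.** The set $X_\ell$ is a union of up to $k!$ polytopes and need not be convex. Our main result shows that $(k+1)^2$ comparisons still decide covering in all enlargements.

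**Proposition 4** (*Dom-X*). *For labels $\ell_1,\ell_2$ that satisfy (4), the following are equivalent.*

*(a) Label $\ell_1$ covers $\ell_2$ in the given instance and in every enlargement of it.*

*(b) For every $z\in X_{\ell_2}$, the restriction of $z$ to $V_{\ell_1}$ belongs to $Y_{\ell_1}$.*

*(c) The resources satisfy*

$$\widehat m^{\ell_1}_{uv}\ge\widehat m^{\ell_2}_{uv}\qquad\forall(u,v)\in E_{\ell_1}. \tag{12}$$

*Consequently, the rule Dom-X given by (4) and (12) is valid and local. It detects every dominance detected by any local rule that is valid on all instances.*

The last statement applies to *Dom\**, to *Dom-M*, and to every valid local refinement of them. The implication from (a) to (b) uses added requests of zero demand at existing locations, which the model permits.

**Labeling algorithm.** Labels carry $m^\ell$ and are extended as in Section 3.2. For each ordering of $O_\ell$, add (11) to the inequalities $z_v-z_u\le m^\ell_{uv}$ and run the Floyd–Warshall algorithm. The entrywise maximum over the feasible orderings is $\widehat m^\ell$. For $k\ge1$, this takes $O(k!\,k^3)$ operations once per label, and each later dominance test takes $O(k^2)$.

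If $k\le1$, or if the pending deliveries have zero mutual travel times, then $X_\ell=Y_\ell$. On such labels *Dom-M* is already exact.

## 4. Worst-case results

### 4.1. Number of comparisons

The earlier rules use a number of comparisons that is linear in $k$. To show that a quadratic number is necessary, we allow a very general form of rule.

Let $\mathcal L$ be a set of labels with the same node, open set, and reduced cost. A rule *uses $d$ comparisons on $\mathcal L$* if its verdict on distinct $\ell_1,\ell_2\in\mathcal L$ is a fixed Boolean function of the outcomes of

$$f_r(\ell_1)\le g_r(\ell_2),\qquad r=1,\dots,d.$$

The real-valued functions $f_r,g_r$ are arbitrary. They may depend on the whole instance, so the rule need not be local.

**Proposition 5.** *For all $k\ge1$ and $N\ge2$, there is an instance with unit demands, capacity $k+3$, and zero travel times, and such a set $\mathcal L$ of labels with $k$ open requests, for which the following hold.*

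*(a) On $\mathcal L$, both Dom-M and Dom-X coincide with covering.*

*(b) For every valid rule that uses fewer than $(k+1)^2$ comparisons on $\mathcal L$, there are $N$ labels in $\mathcal L$ among which it detects no dominance, although one of them covers all the others.*

### 4.2. Complexity of the exact rule

**Proposition 6.** *Given an instance with integer data and two feasible partial paths, deciding whether their labels satisfy Dom-X is strongly coNP-complete. Hardness holds even if the paths visit the same nodes and both have feasible completions.*

The instances in the proof also show that *Dom-X* is strictly stronger than *Dom-M*.

### 4.3. Number of labels

**Proposition 7.**

*(a) Suppose that all time data are integers, travel times between distinct nodes are positive, all windows lie in $[0,H]$, and at most $\kappa$ requests can be open at once. Then the algorithm of Section 3.2 extends at most $(2n+2)(n+1)^\kappa(2H+1)^{(\kappa+1)^2}$ labels.*

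*(b) For every $s\ge1$, there are such an instance with $n=s+2$, $\kappa=3$, and $H=O(s)$, and dual prices, for which it extends only $O(s)$ labels. Forward labeling with the rule of Proposition 1 extends at least $2^s$ labels that have feasible completions.*

For fixed $\kappa$, the bound in (a) is polynomial in $n$ and $H$. Part (b) shows that *Dom\** admits no such bound, even if all labels without a feasible completion are eliminated.

## 5. Conclusion

We have determined the strongest valid local dominance rule for the subproblem of the VRPTWTSPD. It compares $(k+1)^2$ time resources, and this number is optimal in the worst case. Its relaxation *Dom-M* subsumes the rules of Gschwind (2014), can be exponentially more effective, and has quadratic-time REFs that do not need the path.

The optimality of *Dom-X* concerns pairwise covering. It does not extend to rules that combine several labels, rearrange completions, use bounds on completion costs, or inspect the other requests of the instance. We have not run computational experiments, so the effect of the new rules on benchmark running times remains to be measured.

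## Appendix

### A. Proofs

A *difference system* consists of $z_o=0$ and finitely many inequalities $z_v-z_u\le p_{uv}$. Its graph has an arc $(u,v)$ of length $p_{uv}$ for each inequality. The system is feasible if and only if the graph has no negative cycle. In that case, the supremum of $z_v-z_u$ is the shortest-path distance from $u$ to $v$ (Dechter *et al.*, 1991). We call the array of these suprema the *matrix* of the system. The next lemma collects standard consequences.

**Lemma 2.** *Let a difference system have a nonempty bounded solution set $Z$ and matrix $m$.*

*(i) The set $Z$ is described by $z_o=0$ and the inequalities $z_v-z_u\le m_{uv}$.*

*(ii) Projecting out a coordinate $x\ne o$ amounts to deleting its row and column. Any solution of the remaining inequalities extends to a point of $Z$ by $z_x=\max_{v\ne x}(z_v-m_{xv})$.*

*(iii) An insertion fails exactly when the extended system is infeasible. Otherwise, (10) gives its matrix.*

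*Proof.* (i) These inequalities hold on $Z$ and imply the original ones.

(ii) The stated choice gives $z_v-z_x\le m_{xv}$ for all $v$. If $v$ attains the maximum, then $z_x-z_u\le m_{uv}-m_{xv}\le m_{ux}$ for all $u\ne x$, by the triangle inequality for distances.

(iii) A simple path or cycle visits $w$ at most once, and its parts that avoid $w$ can be replaced by shortest paths of the old graph. This gives both the negative-cycle test and (10). □

The constraints (1)–(3), (6), and (7) form a bounded difference system in $(\tau,z)$. By Lemma 2, a nonempty $Y_\ell$ is therefore described by the full matrix $m^\ell$.

**Proof of Lemma 1.** Necessity follows from (8). Conversely, let $z$ satisfy the stated inequalities. Then $m^\ell_{*o}>-\infty$, so $Y_\ell\ne\varnothing$. All pairs of distinct indices other than $*$ lie in $E_\ell$. By Lemma 2(ii), replacing $z_*$ by

$$\sigma=\max_{v\ne *}(z_v-m^\ell_{*v})$$

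gives a point of $Y_\ell$. The inequalities for the pairs $(*,v)$ show that $\sigma\le z_*$. A witness for this point is thus also a witness for $z$. Since $z$ satisfies (6), it lies in $Y_\ell$. □

**Lemma 3.** *If $\ell$ has a feasible completion, then $X_\ell\ne\varnothing$. If (4) and statement (b) of Proposition 4 hold, then $\ell_1$ covers $\ell_2$.*

*Proof.* Take a feasible completion $Q$ of a label $\ell_2$ and a schedule of the resulting route. Let $z_*$ be the time at the end of $\mathcal P_{\ell_2}$. For $i\in O_{\ell_2}$, let $z_i$ be the time of the first visit to $i^-$ in $Q$. Feasibility and the triangle inequality give (6), (7), and (11), with the ordering induced by $Q$. Hence $z\in X_{\ell_2}$, which proves the first claim.

Under (b), the restriction of $z$ has a witness $\tau\in\mathscr T_{\mathcal P_{\ell_1}}$. Schedule $\mathcal P_{\ell_1}$ by $\tau$ and keep the old times on $Q'$. The last entry of $\tau$ is at most $z_*$, so the triangle inequality gives (1). All windows are met. The ride times of the requests in $O_{\ell_1}$ hold by (7). Every other pickup-and-delivery pair lies entirely in $\mathcal P_{\ell_1}$ or entirely in $Q'$.

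Pairing and precedence hold by the construction of $Q'$. At each node of $Q'$, the requests on board form a subset of those on board at the same visit in $Q$. Capacity is therefore respected. □

**Proof of Proposition 2.** Let $z\in Y_{\ell_2}$. By (4), its restriction satisfies (6) for $\ell_1$. By (9) and Lemma 1, the restriction lies in $Y_{\ell_1}$. Lemma 3 now shows that $\ell_1$ covers $\ell_2$.

For the second claim, it suffices to deduce from the conditions of Proposition 1 that every $z\in Y_{\ell_2}$ restricts to a point of $Y_{\ell_1}$. We adjust one pickup time at a time, as Gschwind does in his validity proof.

Let $\theta$ be the last entry of a witness for $z$. Then $t_{\ell_1}\le t_{\ell_2}\le\theta\le\tilde b_{\ell_2}$ and $\theta\le z_*$. Also, $ed^i_{\ell_2}\le z_i\le ld^i_{\ell_2}(\theta)$ for all $i\in O_{\ell_2}$. With $\alpha_i,\beta_i$ taken for $\ell_1$, condition (5) gives

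$$\alpha_i(\theta)\le z_i-\underline L_i,\qquad \beta_i(\theta)\ge z_i-\overline L_i\qquad\forall i\in O_{\ell_1}.$$

The set $S=\mathscr T_{\mathcal P_{\ell_1}}(\theta)$ is nonempty and defined by difference constraints. It is therefore convex and closed under componentwise minima and maxima. Take $\tau\in S$ and $i\in O_{\ell_1}$.

Suppose that $\tau[i]<z_i-\overline L_i$. Form the componentwise maximum of $\tau$ and a schedule attaining $\beta_i(\theta)$. This raises $\tau[i]$ to at least $z_i-\overline L_i$. It leaves the other open pickup times unchanged, because they are minimal in the second schedule. A convex combination with $\tau$ then has $\tau[i]=z_i-\overline L_i$.

If instead $\tau[i]>z_i-\underline L_i$, use the componentwise minimum with a schedule attaining $\alpha_i(\theta)$ in the same way. After treating each $i$ once, we have a witness for the restriction of $z$. □

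**Proof of Proposition 3.** Consider the system formed by $Y_\ell$ and the constraints of Steps 1–3. We show that its projection in Step 4 is $Y_{\ell'}$. If the extended path has no schedule, $Y_{\ell'}$ is understood to be empty.

Given a solution of the system, append $w$ to a witness for its part in $Y_\ell$. Step 1 gives (1) and (2) for the new node. If $x=j^-$, then $w=z_j$ and (7) give the new constraint (3). We thus obtain a schedule of $\mathcal P_{\ell'}$. The old conditions (7) and Steps 2 and 3 give (6) and (7) for $\ell'$.

Conversely, let $z'\in Y_{\ell'}$ have witness $(\tau_1,\dots,\tau_{q+1})$. Put $z_*=\tau_q$, $w=\tau_{q+1}$, and $z_i=z'_i$ for $i\in O_{\ell'}$. If $x=j^-$, put $z_j=w$. The constraints of Steps 1–3 hold. For $i\in O_\ell\cap O_{\ell'}$,

$$z_*+t_{\eta_\ell i^-}\le\tau_q+t_{\eta_\ell x}+t_{xi^-}\le z'_*+t_{xi^-}\le z_i.$$

For a request delivered at $x$, the corresponding inequality is (1). Hence (6) holds for $\ell$, and $(\tau_1,\dots,\tau_q)$ is a witness.

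Lemma 2 now gives the statements on failure and on $m^{\ell'}$, and Lemma 3 gives the statement on completions. There are at most three insertions, on matrices of order at most $k+5$. □

**Proof of Proposition 4.** *(b) ⇒ (a).* An enlargement changes neither $X_{\ell_2}$ nor $Y_{\ell_1}$, so Lemma 3 applies in every enlargement.

*(a) ⇒ (b).* Let $z\in X_{\ell_2}$, with an ordering $i_1,\dots,i_r$ of $O_{\ell_2}$ that satisfies (11). Put $v_*=\eta_{\ell_2}$ and $v_i=i^-$.

For each $u\in\{*\}\cup O_{\ell_2}$, add a *marker* request $g_u$ with demand zero and ride-time interval $[0,0]$. Both of its nodes have window $[z_u,z_u]$ and are copies of $v_u$. That is, they inherit the travel times and costs of $v_u$, with value zero between copies of the same node. The triangle inequalities are preserved. The assumption on $b_e$ is preserved because $z_u\le b_{v_u}$.

Consider

$$Q=(g_*^+,g_*^-,\ \ g_{i_1}^+,i_1^-,g_{i_1}^-,\ \dots,\ g_{i_r}^+,i_r^-,g_{i_r}^-,\ \ e).$$

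Schedule $\mathcal P_{\ell_2}$ by a witness for $z$, serve the group of index $u$ at time $z_u$, and serve $e$ at time $b_e$. By (6), (7), and (11), this schedule is feasible. Thus $Q$ is a feasible completion of $\ell_2$.

By (a), $(\mathcal P_{\ell_1},Q')$ has a feasible schedule. In it, the first marker forces $\mathcal P_{\ell_1}$ to end by time $z_*$. For $i\in O_{\ell_1}$, the two marker nodes around $i^-$ force its service time to be $z_i$. The part of this schedule on $\mathcal P_{\ell_1}$ is therefore a witness for the restriction of $z$. Condition (6) is inherited from $\ell_2$.

*(b) ⇒ (c).* Deleting requests from an ordering preserves (11), by the triangle inequality. The restriction of each $z\in X_{\ell_2}$ thus lies in $X_{\ell_1}$. Taking maxima gives (12).

*(c) ⇒ (b).* For $z\in X_{\ell_2}$ and $(u,v)\in E_{\ell_1}$,

$$z_v-z_u\le\widehat m^{\ell_2}_{uv}\le\widehat m^{\ell_1}_{uv}\le m^{\ell_1}_{uv}.$$

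The restriction of $z$ satisfies (6), so it lies in $Y_{\ell_1}$ by Lemma 1.

Finally, let a local rule that is valid on all instances declare that $\ell_1$ dominates $\ell_2$. It does so in every enlargement, so (4) and (a) hold. Hence (12) holds. □

**Proof of Proposition 5.** Let $V=\{o,*,1,\dots,k\}$, let $E$ be the associated set of compared pairs, and let $D=|E|=(k+1)^2$. Fix an integer $\mu>\max\{N,(D+1)^{D-1}\}$. By Ramsey's theorem (Ramsey, 1930), we can choose $R$ so that every two-coloring of the $2D$-element subsets of $\{R,\dots,2R\}$ has a monochromatic set of size $2\mu D$.

*Step 1: paths with independent resources.* Let $p\in\{R,\dots,2R\}^E$. Extend it by $p_{uu}=0$ and by $p_{u*}=2R$ for $u\ne *$. All off-diagonal entries lie in $[R,2R]$, so $p$ satisfies the triangle inequality. It is therefore the matrix of the feasible system

$$\Delta_p=\{\xi\in\mathbb R^V:\ \xi_o=0,\ \ \xi_v-\xi_u\le p_{uv}\ \ \forall u,v\}.$$

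Put $K=2R$. All travel times, costs, and dual prices are zero, and all demands are one. Windows are $[0,(D+2)K]$ unless stated otherwise. The requests $1,\dots,k$ and one further request $g$ are shared by all $p$. All other requests below are created separately for each $p$.

The path $\mathcal P_p$ consists of the depot, blocks numbered $1,\dots,D$, and finally $g^+,g^-$. The ride-time interval of $g$ is $[0,0]$. Each block has a *type* in $\{1,\dots,k,*\}$. The first $k(k+1)$ blocks form consecutive pairs, one for each unordered pair of distinct types. The last $k+1$ blocks have types $1,\dots,k,*$, in this order. The blocks contain the following requests.

- Block $s$, of type $u$, begins with the pickup and ends with the delivery of a *clamp* request with ride time exactly $0$. The pickup has window $[sK-p_{uo},\,sK+p_{ou}]$.
- If $s'$ is the next block of the same type after $s$, a *relay* request is picked up in $s$ and delivered in $s'$. Its ride time is exactly $(s'-s)K$.
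- For each of the initial pairs of blocks $s,s+1$, with types $u,v$, a *link* request is picked up in $s$ and delivered in $s+1$. Its ride-time interval is $[K-p_{vu},\,K+p_{uv}]$.
- Request $i\in\{1,\dots,k\}$ is picked up in the last block of type $i$, which has number $s_i=D-k-1+i$. Its ride time is exactly $(D+1-s_i)K$.

Between the two nodes of a clamp, deliveries precede pickups. Within the blocks, the vehicle then carries at most one clamp, one link, and one further request per type. Its load never exceeds $k+3$.

The clamp forces all nodes of a block to be served simultaneously. The relays force every block $s$ of type $u$ to be served at time $sK+\xi_u$, with one offset $\xi_u$ per type. The clamp windows and the links say precisely that $\xi\in\Delta_p$. Conversely, each $\xi\in\Delta_p$ yields a schedule, since $|\xi_v-\xi_u|\le K$ keeps the blocks in order and inside the horizon.

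Let $\ell_p$ be the label of $\mathcal P_p$. Put $\nu_o=0$, $\nu_*=DK$, and $\nu_i=(D+1)K$. Then $Y_{\ell_p}$ consists of the vectors with

$$z_i=\nu_i+\xi_i\quad(i=1,\dots,k),\qquad \nu_*+\xi_*\le z_*\le\min_i z_i,$$

for some $\xi\in\Delta_p$. The interval for $z_*$ is nonempty for every $\xi\in\Delta_p$. For pairs in $E$, the maximum in (8) is attained with $z_*$ at its lower end. Travel times are zero, so $X_{\ell_p}=Y_{\ell_p}$, and

$$\widehat m^{\ell_p}_{uv}=m^{\ell_p}_{uv}=\nu_v-\nu_u+p_{uv}\qquad\forall(u,v)\in E.$$

Let $\mathcal L$ be the set of all $\ell_p$. Under either new rule, $\ell_p$ dominates $\ell_{p'}$ exactly when $p\ge p'$.

For each pair with $p\not\ge p'$, choose $z\in X_{\ell_{p'}}\setminus Y_{\ell_p}$ and add its markers from the proof of Proposition 4. They may have unit demand, because the load on their completion is at most $k+1$. That completion is feasible for $\ell_{p'}$ but not for $\ell_p$. In the resulting finite instance, $\ell_p$ covers $\ell_{p'}$ if and only if $p\ge p'$. This proves (a).

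*Step 2: a homogeneous grid.* Fix a valid rule that uses $d<D$ comparisons, and number the pairs in $E$ from $1$ to $D$. Color each set $\{x_1<y_1<\dots<x_D<y_D\}\subseteq\{R,\dots,2R\}$ according to whether the rule declares that $\ell_y$ dominates $\ell_x$.

Split a monochromatic set of size $2\mu D$ into $D$ consecutive groups of size $2\mu$. Restrict coordinate $c$ to the $c$-th group, and rename its values $1,\dots,2\mu$ in increasing order. On this grid, the verdict is the same for all pairs with $x_c<y_c$ for every $c$.

*Step 3: this verdict is negative.* Suppose that it is positive. We count as Briański *et al.* (2023, Lemma 7) do. Let $B$ be the set of grid vectors whose entries are all even and, with at most one exception, equal to $2\mu$. Then $|B|\le D\mu$.

Let $x$ be one of the $\mu^D$ grid vectors with odd entries, and let $y\in B$. If $x\le y$, all inequalities are strict, so the rule declares that $\ell_y$ dominates $\ell_x$. Otherwise it does not, by validity. The set of $y\in B$ declared to dominate $\ell_x$ thus determines $x$.

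For fixed $r$, the sets $\{y\in B:f_r(\ell_y)\le g_r(\ell_x)\}$ are nested as $x$ varies, so there are at most $|B|+1$ of them. The $d$ sets obtained for $r=1,\dots,d$ determine all verdicts between $B$ and $x$. Hence

$$\mu^D\le(D\mu+1)^d\le(D+1)^{D-1}\mu^{D-1},$$

which contradicts the choice of $\mu$.

Now take the grid vectors $(s,\dots,s)$ for $s=1,\dots,N$. The rule lets no larger one dominate a smaller one, by Step 3. It lets no smaller one dominate a larger one, by validity. Yet the label of the largest covers all the others. This proves (b). □

**Proof of Proposition 6.** Condition (4) can be checked directly, so assume that it holds. By Proposition 4(b) and Lemma 1, *Dom-X* fails exactly when some $z\in X_{\ell_2}$ has $z_v-z_u>m^{\ell_1}_{uv}$ for some $(u,v)\in E_{\ell_1}$. An ordering of $O_{\ell_2}$ and such a pair form a certificate that can be checked by shortest-path computations. The problem is thus in coNP.

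For hardness, we reduce from the directed Hamiltonian path problem, which is NP-complete (Garey and Johnson, 1979). Given a digraph on vertices $1,\dots,r$, put $H=2r+2$ and create requests $1,\dots,r,f,g$. All demands, costs, and dual prices are zero.

The depots, all pickups, and $g^-$ share one location. Each other delivery has its own location. Travel from $f^-$ to any other location takes $H$. For distinct $i,j\in\{1,\dots,r\}$, travel from $i^-$ to $j^-$ takes $1$ if $(i,j)$ is an arc and $2$ otherwise. All remaining trips between distinct locations take $1$. The triangle inequality holds.

The windows are $[0,0]$ at $0,1^+,\dots,r^+$, $[0,1]$ at $f^+$, $[1,1]$ at $g^+$ and $g^-$, $[0,H]$ at the other deliveries, and $[0,2H]$ at $e$. The ride-time interval is $[r+2,H]$ for $f$ and $[0,H]$ for all other requests. Consider

$$\mathcal P_{\ell_1}=(0,1^+,\dots,r^+,g^+,f^+,g^-),\qquad \mathcal P_{\ell_2}=(0,1^+,\dots,r^+,f^+,g^+,g^-).$$

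The set $Y_{\ell_2}$ is given by $z_*=1$, $2\le z_i\le H$ for $i=1,\dots,r$, and $r+2\le z_f\le H$. The set $Y_{\ell_1}$ is its subset with $z_f\ge r+3$. In particular, *Dom-M* fails. Both labels can be completed by delivering $1,\dots,r$ as early as possible and $f$ at time $H$.

In every ordering that satisfies (11), request $f$ comes last. Therefore $z_f\ge3+\lambda$, where $\lambda\ge r-1$ is the travel time through the other deliveries in that order, and this bound is attained in $X_{\ell_2}$. We have $\lambda=r-1$ exactly for Hamiltonian paths, and $\lambda\ge r$ otherwise. Hence $X_{\ell_2}\subseteq Y_{\ell_1}$ if and only if the digraph has no Hamiltonian path. All numbers are $O(r)$, so the hardness is strong. □

**Proof of Proposition 7.** (a) The matrix entries of every retained label are integers in $[-H,H]$. The stated bound therefore bounds the number of triples of node, open set, and compared entries. By Steps 1 and 3, every extension increases $-m_{*o}$ by at least one. Two labels with the same triple are thus both generated before either is extended. One of them dominates the other, so at most one is extended.

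(b) Put $T=2s+5$. Demands are one and the capacity is three. Travel times and costs between distinct nodes are one. The depots $0$ and $e$ have windows $[0,0]$ and $[0,3T+1]$. There are two *long* requests $1,2$ and $s$ *short* requests $g_1,\dots,g_s$, with the following data.

| request | pickup window | delivery window | ride time | dual price |
|---|---|---|---|---|
| $1$ | $[1,3]$ | $[T+1,3T]$ | $[T,2T]$ | $2s+3$ |
| $2$ | $[3,5]$ | $[T+1,3T]$ | $[T,2T]$ | $2s+3$ |
| $g_j$ | $[2j+4,2j+4]$ | $[2j+5,2j+5]$ | $[0,1]$ | any value in $[0,2]$ |

*Lower bound for Dom\*.* Start with $(0,1^+,2^+)$ and serve any subset of the short requests in increasing order. This gives $2^s$ paths. Each has a feasible completion, with long pickups at times $1,3$ and long deliveries at times $T+1,T+3$. We show that no prefix of these paths is dominated by another label.

The paths $(0)$ and $(0,1^+)$ are the only ones at their nodes. The only competitor of $(0,1^+,2^+)$ is the more expensive path $(0,2^+)$.

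Now let $\ell_2$ be a prefix that ends at a short node, and let $\ell_1$ satisfy (4). Neither path has delivered a long request. Each open long request contributes $-(2s+2)$ to the reduced cost. Each completed short request contributes between $0$ and $2$, and a final short pickup contributes $1$ to both labels. Thus $\tilde c_{\ell_1}\le\tilde c_{\ell_2}$ forces both long requests to be open in $\ell_1$. The windows then force its path to begin with $(0,1^+,2^+)$.

On both paths, the latest pickup time of request 1 is $3$. If request 2 is picked up at its earliest time $3$, it is only $2$. For $\theta=t_{\ell_2}$, we obtain

$$\underline{ld}^1_{\ell_1}(\theta)=2T+2<2T+3=ld^1_{\ell_2}(\theta).$$

Condition (5) fails, so all $2^s$ labels are generated and extended.

*Upper bound for Dom-M.* If $Y_\ell\ne\varnothing$, then (6) and the windows allow a short request to be open only at its own pickup node. Short nodes have fixed service times in $[6,T]$. Long pickups occur by time $5$, and long deliveries occur no earlier than $T+1$. On a feasible path, the constraints (1) between short and long nodes are therefore implied by the windows.

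It follows that $O_\ell$ and $Y_\ell$ depend only on $\eta_\ell$ and on the subsequence of long nodes in $\mathcal P_\ell$. Each long node is visited at most once, so there are $O(1)$ such subsequences. By the argument in (a), $O(1)$ labels are extended at each of the $O(s)$ nodes. □
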